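# Learning Trees and Representations with Near-Optimal Perplexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing the tree, the node predictors and the input representation of a hierarchical softmax so as to maximize likelihood. Existing methods optimize a local surrogate or alternate between clustering and training, with no guarantee relative to the best tree. We give an algorithm with such a guarantee for every data distribution. If the best model has perplexity $P$, the algorithm finds a tree with one leaf per label and perplexity $O(P(1+\ln P))$. With $\tilde O((1+\ln P)/\epsilon^2)$ leaves per label, it reaches perplexity $(1+\epsilon)P$. Neither bound depends on the number of labels $K$. For softmax nodes over a linear or one-hidden-layer representation, with polylogarithmic depth, arity, hidden dimension and norms, it uses $K\,\mathrm{polylog}\,K$ examples and time quasi-polynomial in $K$. For general node families we prove matching hardness results, both for the trade-off between perplexity and leaves per label and for the exponent of the running time. We also extend the algorithm to classification.

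## 1. Introduction

When a model must assign probabilities to a very large number $K$ of labels, it is common to place the labels at the leaves of a tree and multiply local decisions along a path. The choice of tree matters a great deal. Jernite, Choromanska and Sontag (2017) report perplexities of 212, 160 and 148 for a clustering tree, a random tree and a tree learned together with the representation. Their algorithm favors balanced and pure splits, and their evidence that this yields high likelihood is empirical.

We ask whether a learner can provably compete with the *best* tree and representation. The obvious exact method is dynamic programming over sets of labels, which takes time exponential in $K$. The faster dynamic programs for decision trees do not apply directly, because giving a label to one subtree takes it away from all the others.

We show that quasi-polynomial time suffices, with no assumption on the data distribution. Let $L^*$ be the least log-loss of a tree of depth $D$ built from given families of representations and node predictors.

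- We find a tree with one leaf per label and loss $L^*+\ln(1+\min\{D,3L^*\})+O(1)$. With $k$ leaves per label, the excess tends to zero once $k$ is large compared with $\min\{D,L^*\}$ (Theorems 1 and 2).
- The resulting perplexity ratio $O(1+D/k)$ is optimal up to a constant, since beating $D/(8k)$ is NP-hard (Theorem 3).
- Under the exponential time hypothesis, the exponent of the running time is optimal up to a constant, even if any polylogarithmic ratio is accepted (Theorem 4).

The algorithm solves a linear program over all possible paths and samples trees from its solution. Such rounding ordinarily loses a factor equal to the depth. For likelihood it loses less: whenever two paths of the same label separate, one of them must pay at least one bit. Correlations between paths can therefore be charged to the loss itself. The algorithm establishes what is computationally possible, and we do not propose it as a practical training method.

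Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the objective and the algorithm, and Section 5 states the guarantees and lower bounds. Section 6 treats classification and Section 7 concludes. All proofs are in the Supplementary material.

## 2. Related Work

For classification, trees have been learned by optimizing the balance and purity of each split (Choromanska & Langford, 2015; Jernite et al., 2017) or its entropy (Daumé et al., 2017). The accompanying boosting theorems assume that a useful split exists at every node. They bound the error of a large tree in which a label may own many leaves, and they do not bound the excess log-loss over the best label tree. Khanna, Padaki and Waingarten (2026) study partition trees for nearest neighbor search, and show that one balanced cut by an unrestricted halfspace is already NP-hard to approximate. Quasi-polynomial algorithms are classical for decision trees, where leaves are labeled independently of one another (Ehrenfeucht & Haussler, 1989).

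For density estimation, hierarchies have been taken from ontologies (Morin & Bengio, 2005), clustered from embeddings (Mnih & Hinton, 2008), or revised during training (Jernite et al., 2017; Shen et al., 2017). Mnih and Hinton also gave each word several leaves by joining trees under a common root, which is the form of our output. The regret bounds of Beygelzimer et al. (2009) and Wydmuch et al. (2018) relate the error of a given tree to the errors of its nodes. We know of no earlier algorithm, subexponential in $K$, with a nontrivial distribution-free guarantee against the likelihood of the best tree.

Our tools come from approximation algorithms. Top-down rounding, with its loss proportional to the depth, is due to Garg, Konjevod and Ravi (2000). Chalermsook et al. (2017) applied it to the tree of choices of a dynamic program. Paying for the index of the first successful trial is familiar from rejection sampling (Harsha et al., 2010), and minimum entropy set cover (Cardinal et al., 2008) is a one-level relative of our problem. Theorem 3 combines the gadget of Lund and Yannakakis (1994) with the critical branching idea of Halperin and Krauthgamer (2003). Theorem 4 uses polynomial fingerprinting. The new ingredients are the formulation for likelihood, the replacement of depth by loss, the analysis for several leaves per label, and a construction that forces a tree to use its nodes in a prescribed order.

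## 3. Background

Let $\mathcal P$ be a distribution on $\mathcal X\times[K]$, and let $q_y$ be the probability of label $y$. Let $\mathcal F$ be a finite family of representation functions on $\mathcal X$. Let $\mathcal G$ be a finite family of node functions, each mapping a representation to a distribution over at most $M$ children. Corollary 1 treats continuous families.

**Tree-structured models.** A *model* $\mathcal T$ consists of some $f\in\mathcal F$ and a finite rooted tree. Each internal node carries a function from $\mathcal G$, or is *constant*, meaning that it carries a fixed distribution over any number of children. Each leaf carries a label or is empty. Let $p_\ell(x)$ be the product of the node probabilities on the path to leaf $\ell$, and set

$$
Q(y\mid x)=\sum_{\ell\text{ labeled }y}p_\ell(x),\qquad L(\mathcal T)=\mathbb E_{\mathcal P}\big[-\ln Q(y\mid x)\big].
$$

The perplexity is $e^{L(\mathcal T)}$. The *multiplicity* of $\mathcal T$ is the largest number of leaves that share a label. At depth $D$ and multiplicity $k$, computing $Q(y\mid x)$ takes at most $kD$ node evaluations.

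A *label tree* has exactly one leaf per label. Our benchmark is

$$
L^*=\min\{L(\mathcal T):\ \mathcal T\text{ is a label tree of depth at most }D\text{ with all nodes in }\mathcal G\}.
$$

The minimum ranges over the representation, the shape of the tree, the node functions and the placement of the labels. We assume that it is finite, so that $K\le M^D$.

**Remark 1.** Empty leaves only waste probability. With softmax nodes, deleting all subtrees without labels gives a normalized model whose loss is no larger.

## 4. Learning Trees by Linear Programming

### 4.1 Objective function

Fix $f\in\mathcal F$. An *address* is a sequence $\alpha=((g_1,j_1),\dots,(g_t,j_t))$ with $0\le t\le D$, where $g_i\in\mathcal G$ and $j_i$ is a child of $g_i$. It records the functions met and the children taken along a path. The costs of a step and of an address for label $y$ are

$$
c(y,g,j)=\mathbb E\big[-\ln g(j\mid f(x))\ \big|\ y\big],\qquad c(y,\alpha)=\sum_{(g,j)\in\alpha}c(y,g,j).
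$$

Labels with $q_y=0$ have cost zero. We ignore numerical precision, since step costs can be rounded upward at an arbitrarily small loss.

An *option* at $\alpha$ is a label or, if $t<D$, a function in $\mathcal G$. We introduce a variable $\lambda(\alpha,o)\ge0$ for each address and option. Write $\mu(\emptyset)=1$ and $\mu(\alpha\,(g,j))=\lambda(\alpha,g)$. Say that $\beta$ lies *below* $(\alpha,g)$ if it begins with $\alpha\,(g,j)$ for some $j$. We minimize

$$
\sum_y q_y\sum_\alpha\lambda(\alpha,y)\,c(y,\alpha) \tag{1}
$$

subject to

$$
\sum_o\lambda(\alpha,o)\le\mu(\alpha)\quad\text{for all }\alpha, \tag{2}
$$

$$
\sum_\alpha\lambda(\alpha,y)=1\quad\text{for all }y, \tag{3}
$$

$$
\sum_{\beta\text{ below }(\alpha,g)}\lambda(\beta,y)\le\lambda(\alpha,g)\quad\text{for all }\alpha,g,y. \tag{4}
$$

Variables of infinite cost are fixed to zero. The program has size $(M|\mathcal G|)^{O(D)}$. Every label tree in the benchmark gives a feasible 0/1 solution whose value is its loss. Hence the smallest value $\Lambda$ over all $f$ satisfies $\Lambda\le L^*$.

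### 4.2 Algorithm

For $k\ge1$, define

$$
\nu_k(\Delta)=\frac{\Delta+\frac12\sqrt{(k-1)\Delta}}{k},\qquad
\Psi(\nu)=\ln(1+\nu)+\nu\ln(1+1/\nu),
$$

with $\Psi(0)=0$. The quantity $\Psi(\nu)$ is the entropy of the geometric distribution on $\{0,1,\dots\}$ with mean $\nu$.

> **Algorithm 1: Tree Learning**
>
> **Input:** data, families $\mathcal F,\mathcal G$, depth $D$, multiplicity $k$, accuracy $\epsilon\in(0,1)$.
>
> 1. Solve (1)–(4) for each $f\in\mathcal F$. Keep the pair $(f,\lambda)$ of least value $\Lambda$.
> 2. Set $\eta=\epsilon^2/9$, $\ \nu=\nu_k(\min\{D,3\Lambda\})+\eta$, $\ I=\lceil\nu\ln K/\eta\rceil$ and $w_i=\nu^i/(1+\nu)^{i+1}$.
> 3. For $i=0,\dots,I-1$, form batch $i$ from $k$ independent calls to SampleTree$(\emptyset)$.
> 4. Form batch $I$ from $k$ copies of a constant node that is uniform over $K$ leaves, one per label. These leaves have cost $\ln K$.
> 5. Join all trees under a constant root. Give probability $w_i/k$ to each tree of batch $i$, and the remainder to an empty leaf.
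> 6. The *price* of a labeled leaf in batch $i$ is its cost plus $\ln(1/w_i)$. Each label keeps its $k$ leaves of lowest price, and its other leaves become empty.

> **Algorithm 2: SampleTree$(\alpha)$**
>
> 1. Choose option $o$ with probability $\lambda(\alpha,o)/\mu(\alpha)$. With the remaining probability, return an empty leaf.
> 2. If $o$ is a label $y$, return a leaf labeled $y$, of cost $c(y,\alpha)$.
> 3. If $o$ is a function $g$, return a node carrying $g$, with independent subtrees SampleTree$(\alpha\,(g,j))$.

A sampled tree contains each label once on average, but it may omit some labels and repeat others. The later batches serve the omitted labels, at a slowly increasing price.

## 5. Theoretical Results

We first describe the sampled trees, then bound the perplexity, and finally show that the bounds are tight.

### 5.1 Properties of the rounding

A *step* is a triple $(\alpha,g,j)$. A *marking* is a set of steps that contains all but at most one step of each pair $(\alpha,g)$.

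**Lemma 1.** *Fix a label $y$, a set $\mathcal A$ of addresses and a marking. Let $\kappa(\beta)$ count the marked steps along $\beta$. Let $X$ count the leaves of a sampled tree that have label $y$ and an address in $\mathcal A$. Then $\mathbb EX=\sum_{\beta\in\mathcal A}\lambda(\beta,y)$ and*

$$
\mathbb E[X(X-1)]\le\min\Big\{D\,\mathbb EX,\ \ 2\sum_{\beta\in\mathcal A}\lambda(\beta,y)\kappa(\beta)\Big\}.
$$

By (3), the numbers $\lambda(\cdot,y)$ form a probability distribution on addresses. Let $\bar c_y$ be the mean of $c(y,\cdot)$ under this distribution, and let $F_y$ be its distribution function. Put $\Delta_y=\min\{D,3\bar c_y\}$ and $\nu_y=\nu_k(\Delta_y)$.

**Lemma 2.** *Let $q_y>0$, and let $N(t)$ count the leaves labeled $y$ of cost at most $t$ in a batch of $k$ sampled trees. For every $t$,*

$$
\mathbb E\,\min\{N(t)/k,\,1\}\ \ge\ \frac{F_y(t)}{1+\nu_y}.
$$

### 5.2 Perplexity bound

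Define $\Phi_k(t)=t+\Psi\big(\nu_k(\min\{D,3t\})\big)$ and $\Delta=\min\{D,3L^*\}$.

**Theorem 1.** *Let $\mathcal P$ be any distribution given by $n$ weighted examples. Algorithm 1 runs in time $|\mathcal F|\,(M|\mathcal G|)^{O(D)}\,\mathrm{poly}(n,k,1/\epsilon)$. It returns a model of depth at most $D+1$, with $k$ leaves per label, such that*

$$
\mathbb E\,L(\mathcal T)\le\Phi_k(L^*)+\epsilon. \tag{5}
$$

*In particular:*

1. *For $k=1$, the output is a label tree and $\mathbb E L\le L^*+\ln(1+\Delta)+1+\epsilon$.*
2. *For every $k$, $\ \mathbb EL\le L^*+\ln(1+\Delta/k)+O(1)$.*
3. *For an absolute constant $C$ and $k\ge C\Delta\,\epsilon^{-2}\ln^2(2/\epsilon)$, $\ \mathbb EL\le L^*+2\epsilon$.*

Exponentiating gives the perplexity bounds of the abstract. The same guarantee holds on unseen data, with a sample nearly linear in $K$.

**Theorem 2.** *Suppose that every function in $\mathcal G$ gives each of its children probability at least $e^{-B}$, where $B\ge1$. For any distribution $\mathcal P$, run Algorithm 1 with accuracy $\epsilon/2$ on*

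$$
n=K\,\ln(2M|\mathcal F||\mathcal G|)\cdot\mathrm{poly}(B,D,\ln K,1/\epsilon)
$$

*independent examples. Then (5) holds for the population loss and the population optimum.*

We now specialize to a continuous class. Inputs lie in the Euclidean unit ball of $\mathbb R^d$. The representation is $f(x)=\varphi(Wx)$, where $W$ has $h$ rows of Euclidean norm at most $B$, with $B\ge1$. The activation $\varphi$ is a fixed 1-Lipschitz function with $\varphi(0)=0$, such as the identity or the ReLU. Each node computes $\mathrm{softmax}(Vf(x)+b)$ over at most $M$ children, with its own $V$ and $b$ whose entries lie in $[-B,B]$. Let $L^*$ be the optimum over label trees of depth at most $D$ in this class.

**Corollary 1.** *For every distribution, a normalized model with $k$ leaves per label that satisfies (5) can be learned from $K\,\mathrm{poly}(h,B,M,D,1/\epsilon)$ examples in time*

$$
\mathrm{poly}(d,k)\cdot\exp\big(\mathrm{poly}(h,B,M,D,1/\epsilon)\big).
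$$

*Its nonconstant nodes are softmax nodes over a representation of the same dimension $h$, with pre-activations clipped to $[-B,B]$. If instead an arbitrary representation $f:\mathcal X\to[-B,B]^h$ is given, the time is $(2DhB/\epsilon)^{O(DMh)}\,\mathrm{poly}(k)$.*

### 5.3 Lower bounds

In the next two results the representation is the identity, and $\mathcal P$ and $\mathcal G$ are explicit tables of size $\mathrm{poly}(K)$. Each instance includes a threshold $L_0$. A learner that beats the stated ratio decides between the two cases, because the loss of its output can be computed.

**Theorem 3.** *For every fixed $D\ge2$, it is NP-hard to distinguish between:*

- *(a) $L^*\le L_0$;*
- *(b) for each $k\le D$, every model of multiplicity at most $k$, of any depth, has perplexity at least $\frac{D}{8k}\,e^{L_0}$.*

*For each $\delta>0$, the problem remains NP-hard under quasi-polynomial reductions with $D\ge(\ln K)^{1-\delta}$ and $L_0\le\ln K$.*

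Thus $\Omega(D)$ leaves per label are needed for a constant ratio. Moreover, for label trees, the guarantee $O(P(1+\ln P))$ cannot be improved to $O(P(1+\ln P)^{1-\delta})$ in quasi-polynomial time unless NP has randomized quasi-polynomial algorithms.

The randomized exponential time hypothesis (ETH) implies that 3SAT with $s$ clauses has no bounded-error algorithm running in time $2^{o(s)}$ (Impagliazzo et al., 2001).

**Theorem 4.** *Assume randomized ETH and fix $C\ge1$. On instances with $M=(\ln K)^{\Theta(1)}$ and $D=\log_MK$, no algorithm running in time $K^{o(D)}$ distinguishes between:*

- *(a) $L^*\le L_0$;*
- *(b) every model of multiplicity at most $(\ln K)^C$ has perplexity at least $(\ln K)^Ce^{L_0}$.*

Algorithm 1 takes time $K^{O(D)}$ on these instances, so the complexity of the problem is $K^{\Theta(\ln K/\ln\ln K)}$. In particular, no polynomial-time method based on a per-node splitting criterion has the guarantee of Theorem 1.

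## 6. Extension to Classification

Define the accuracy of a model as $\mathbb E_{\mathcal P}\,Q(y\mid x)$. For deterministic node functions, this is the tree classification objective of Jernite et al. (2017). Let $A^*$ be the best accuracy among the label trees in our benchmark, for a distribution given by weighted examples.

Let $a(y,\alpha)$ be the probability that an example of label $y$ follows address $\alpha$. For each $f$, maximize $\sum_{y,\alpha}q_y\lambda(\alpha,y)a(y,\alpha)$ subject to (2)–(4). Sample one tree from the best solution, and let each label that appears keep only its best leaf.

**Theorem 5.** *This procedure returns a model of depth at most $D$ and multiplicity at most one, with expected accuracy at least*

$$
\max\Big\{2A^*-1,\ \ \frac{A^*}{1+2\log_2(e/A^*)}\Big\}.
$$

The first term says that the error is at most twice the optimum. The second remains informative when $A^*$ is small, as is common with many labels. Neither requires a weak hypothesis assumption.

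## 7. Conclusion

The best hierarchical softmax of polylogarithmic complexity can be approached in quasi-polynomial time on every distribution. Keeping one leaf per label costs a factor logarithmic in the optimal perplexity, and a logarithmic number of leaves removes that factor.

Two questions remain. First, Corollary 1 allows any given embedding table, but learns one jointly with the tree only under a norm bound, and its running time is exponential in the arity. Second, our lower bounds concern prescribed node families, so the full family of softmax nodes might admit better algorithms.

---

# Supplementary Material

## 8. Theoretical proofs

### Proof of Lemma 1

The sampling probabilities telescope along a path, so address $\alpha$ is present with option $o$ with probability $\lambda(\alpha,o)$. This gives $\mathbb EX$.

Two distinct leaves $\beta,\beta'$ of one tree separate at some pair $(\alpha,g)$, where they take different children. Given that pair, their subtrees are independent. Both leaves are therefore present with label $y$ with probability

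$$
\lambda(\beta,y)\,\lambda(\beta',y)/\lambda(\alpha,g).
$$

Fix $\beta$ and one of its steps. By (4), the sum of these probabilities over all $\beta'$ that separate from $\beta$ at this step is at most $\lambda(\beta,y)$.

Summing over the at most $D$ steps of each $\beta\in\mathcal A$ gives the first bound. For the second, at least one member of each pair takes a marked step where they separate. Summing only over marked steps therefore counts every unordered pair at least once. Finally, $X(X-1)$ is twice the number of unordered pairs. ∎

### Proof of Lemma 2

By Jensen's inequality, $e^{-c(y,g,j)}\le\mathbb E[g(j\mid f(x))\mid y]$, so $\sum_je^{-c(y,g,j)}\le1$. At most one child of $g$ therefore has cost below $\ln2$. The steps of cost at least $\ln 2$ thus form a marking, and it satisfies

$$
2\kappa(\beta)\le2c(y,\beta)/\ln2\le3c(y,\beta).
$$

Let $X_i(t)$ count the leaves labeled $y$ of cost at most $t$ in tree $i$. Write $F=F_y(t)$, which we may assume positive. The addresses of cost at most $t$ have conditional mean cost at most $\bar c_y$. Lemma 1 gives

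$$
\mathbb EX_i(t)=F,\qquad\mathbb E\big[X_i(t)(X_i(t)-1)\big]\le F\Delta_y .
$$

In particular, $X_i(\infty)$ has mean $1$ and variance at most $\Delta_y$.

Put $W=\big(\sum_{i=2}^k(X_i(\infty)-1)\big)_+$. The sum is centered, so $\mathbb EW\le\frac12\sqrt{(k-1)\Delta_y}$. Abbreviate $X=X_1(t)$ and $N=N(t)$. Whenever $X\ge1$,

$$
\max\{N,k\}\le k+(X-1)+W.
$$

As $W$ is independent of $X$, it follows that

$$
\mathbb E[X\max\{N,k\}]\le F\,(k+\Delta_y+\mathbb EW)\le Fk(1+\nu_y).
$$

By symmetry among the trees and the Cauchy–Schwarz inequality,

$$
\mathbb E\min\{N/k,1\}=k\,\mathbb E\frac{X}{\max\{N,k\}}\ge\frac{kF^2}{\mathbb E[X\max\{N,k\}]}\ge\frac F{1+\nu_y}.\qquad∎
$$

### Proof of Theorem 1

The running time, depth and multiplicity follow from the construction. The functions $\nu_k$, $\Psi$ and $\Phi_k$ are increasing and concave, and they vanish at zero. They are therefore subadditive. Since $\ln(1+u)\le\sqrt u$, we also have $\Psi(u)\le2\sqrt u$.

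Fix $y$ with $q_y>0$, and let $\pi_y$ be the mean price of its $k$ retained leaves. The probability $Q(y\mid x)$ is the arithmetic mean of $k$ terms, each a weight $w_i$ times a path probability. It is at least their geometric mean, so

$$
\mathbb E_{\mathcal P}[-\ln Q(y\mid x)\mid y]\le\pi_y. \tag{6}
$$

Let $o_i=\ln(1/w_i)=\ln(1+\nu)+i\ln(1+1/\nu)$. Let $N_i(t)$ count the leaves labeled $y$ in batch $i$ of cost at most $t$. The fraction of retained leaves with price above $t$ is

$$
\Big(1-\frac1k\sum_{i=0}^IN_i(t-o_i)\Big)_+\le\prod_{i=0}^I\Big(1-\frac{N_i(t-o_i)}k\Big)_+ .
$$

The batches are independent. Integrating over $t$ and applying Lemma 2, we get

$$
\mathbb E\pi_y\le\int_0^\infty\mathbb 1[t<\ln K+o_I]\prod_{i<I}\Big(1-\frac{F_y(t-o_i)}{1+\nu_y}\Big)\,dt. \tag{7}
$$

To bound this integral, take independent variables $C_0,\dots,C_{I-1}$. Each is drawn from $F_y$ with probability $1/(1+\nu_y)$ and is infinite otherwise. Set $C_I=\ln K$. The right side of (7) equals $\mathbb E\min_i(C_i+o_i)$.

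Let $J$ be the first index with $C_J<\infty$. It is a geometric variable of mean $\nu_y$ truncated at $I$, so $\mathbb EJ\le\nu_y$ and $\Pr[J=I]\le\nu_y/I$. Given $J<I$, the variable $C_J$ has mean $\bar c_y$. Hence

$$
\mathbb E\pi_y\le\mathbb E[C_J+o_J]\le\bar c_y+\frac{\nu_y\ln K}I+\ln(1+\nu)+\nu_y\ln(1+1/\nu).
$$

We have $\sum_yq_y\bar c_y=\Lambda$, and concavity gives $\sum_yq_y\nu_y\le\nu$. Therefore

$$
\mathbb E\sum_yq_y\pi_y\le\Lambda+\Psi(\nu)+\eta\le\Phi_k(\Lambda)+\Psi(\eta)+\eta\le\Phi_k(L^*)+\epsilon. \tag{8}
$$

Together with (6), this proves (5).

Items 1 and 2 follow from $\Psi(u)\le1+\ln(1+u)$, from $\nu_1(\Delta)=\Delta$, and from $1+\nu_k(\Delta)\le\frac54(1+\Delta/k)$. For item 3, use $\Psi(u)\le u(1+\ln(1+1/u))$ and the bound $\nu_k(\Delta)\le\frac32\sqrt{\Delta/k}$, valid for $k\ge\Delta$. ∎

### Proof of Theorem 2

For $(x,y')\sim\mathcal P$, define

$$
S(y,f,g,j)=\mathbb E\big[-\mathbb 1[y'=y]\ln g(j\mid f(x))\big].
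$$

Hats denote empirical quantities. For a retained leaf $\ell$ in batch $i$, let $o_\ell=\ln(1/w_i)$, increased by $\ln K$ if $i=I$. Let $\alpha_\ell$ be its address, taken to be empty if $i=I$. The argument for (6) gives

$$
L(\mathcal T)\le\sum_y\frac1k\sum_{\ell\text{ labeled }y}\Big(q_yo_\ell+\sum_{(g,j)\in\alpha_\ell}S(y,f,g,j)\Big).
$$

The empirical version of the right side is the quantity bounded in (8). Since $\eta\le\nu\le2D+1$, every $o_\ell$ is at most a deterministic bound $o_{\max}=O(D+\epsilon^{-2}\ln K)$. The two versions thus differ by at most

$$
o_{\max}\sum_y|q_y-\hat q_y|+D\sum_y\max_{f,g,j}|S-\hat S|. \tag{9}
$$

We have $\mathbb E|q_y-\hat q_y|\le\sqrt{q_y/n}$. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$
\mathbb E\max_{f,g,j}|S-\hat S|\le2B\sqrt{2q_y\ln(2M|\mathcal F||\mathcal G|)/n}.
$$

As $\sum_y\sqrt{q_y}\le\sqrt K$, the expectation of (9) is at most $\epsilon/2$ for the stated $n$.

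Finally, the empirical optimum satisfies $\mathbb E\hat L^*\le L^*$. Monotonicity and concavity give $\mathbb E\,\Phi_k(\hat L^*)\le\Phi_k(L^*)$. ∎

### Proof of Corollary 1

Draw $\Pi\in\mathbb R^{r\times d}$ with independent uniform entries $\pm r^{-1/2}$. Let $\mathcal F$ consist of the maps $x\mapsto\varphi(\mathrm{clip}(W'\Pi x))$, where the entries of $W'\in\mathbb R^{h\times r}$ are multiples of $B/r$ in $[-2B,2B]$. Let $\mathcal G$ consist of the softmax nodes whose parameters are multiples of $r^{-1/2}$ in $[-B,B]$. Then

$$
\ln|\mathcal F|\le hr\ln(4r+1),\qquad\ln|\mathcal G|=O(Mh\ln(2Br)),
$$

and every node probability is at least $e^{-4hB^2}/M$.

Fix a label tree in the continuous class and a row $w$ of its matrix $W$. The variable $\langle\Pi w,\Pi x\rangle$ has mean $\langle w,x\rangle$ and variance at most $2\|w\|^2\|x\|^2/r$. Taking $x=w$ in this identity and applying Chebyshev's inequality gives $\Pr[\|\Pi w\|>2B]\le2/(9r)$.

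On that event put $w'=0$. Otherwise, round $\Pi w$ toward zero on the grid to obtain $w'$, so that $\|w'-\Pi w\|\le B/\sqrt r$. Clipping cannot increase the distance to $\langle w,x\rangle\in[-B,B]$. Hence

$$
\mathbb E_\Pi\big|\mathrm{clip}\langle w',\Pi x\rangle-\langle w,x\rangle\big|\le\frac{(\sqrt2+1)B}{\sqrt r}+\frac{2B}{9r}\le\frac{3B}{\sqrt r}.
$$

After the node parameters are also rounded, the largest change in any logit has expectation at most $5hB^2/\sqrt r$. A log-softmax is 2-Lipschitz in the maximum norm. The optimum over $(\mathcal F,\mathcal G)$ therefore has expectation at most $L^*+\tau$, where $\tau=10DhB^2/\sqrt r$.

For $\tau\le1/3$ we have $\Phi_k(\tau)\le5\tau^{1/4}$. Choose $r$ so that $\tau\le(\epsilon/10)^4$, and apply Theorem 2 with accuracy $\epsilon/2$. Concavity and subadditivity of $\Phi_k$ give (5), and Remark 1 normalizes the model. When $f$ is given, use $\mathcal F=\{f\}$ and the same $\mathcal G$. ∎

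### A construction for the lower bounds

A *staged instance* has a uniform distribution on a label set $Y$. Each label has digits $y_1,y_2,\dots$ in a set of size $R$, one for each stage. The digits need not determine the label. Stage $t$ has an integer $b_t\ge1$ and a family of *tests*, which are subsets of $Y$. The input is $x=(y,\omega)$, where $\omega$ is an independent uniform digit.

For each stage $t$, each prefix $a$ of $t-1$ digits and each test $S$ of that stage, there is a node function with children $[R]\times[b_t]$.

- It *accepts* $y$ if $(y_1,\dots,y_{t-1})=a$ and $y\in S$. Its output is then uniform on $\{y_t\}\times[b_t]$.
- Otherwise, it sends all probability to the child $(\omega,1)$.

A leaf labeled $y$ is *sound* if every nonconstant node above it accepts $y$ and its path probability is positive. This probability $p_\ell$ does not depend on $\omega$. Let $p^*_y$ be the largest $p_\ell$ over the sound leaves of $y$, or zero if there are none, and put $V(\mathcal T)=\mathbb E_y\,p_y^*$.

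A tree is *ordered* if it has no constant nodes and the stages strictly increase along every path. Let $V^*$ be the maximum of $V$ over ordered trees with arbitrary leaf labels.

**Lemma 3.** *Every model of multiplicity at most $k<R$ has loss at least $(1-k/R)\ln\frac1{kV^*}$.*

*Proof.* We first show that $V(\mathcal T)\le V^*$. If $\mathcal T$ is not ordered, it has a node $v$ that is constant, or whose stage $t$ is at most the stage of an ancestor. In the second case, that ancestor and the child taken there fix the digit $y_t$ of every sound leaf below $v$. In both cases, the labels of all sound leaves below $v$ see the same distribution $\rho$ at $v$. If there are no such leaves, take any $\rho$.

Replace the subtree at $v$ by the subtree of a random child $j\sim\rho$. A sound leaf below child $j$ survives with probability $\rho_j$, and is then sound with value $p_\ell/\rho_j$. The expectation of each $p_y^*$ therefore does not decrease. Some choice of $j$ gives a smaller tree with no smaller $V$. Repeating this ends in an ordered tree.

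Next, an unsound leaf of $y$ has positive probability for at most one value of $\omega$. For all but $k$ values of $\omega$ we thus have $Q(y\mid x)\le kp_y^*$, and always $Q\le1$. The conditional loss of $y$ is consequently at least $(1-k/R)\max\{0,\ln\frac1{kp_y^*}\}$. Averaging over $y$ and applying Jensen's inequality proves the lemma. ∎

### Proof of Theorem 3

**Label Cover.** An instance is a biregular bipartite graph with a map $\pi_e:\Sigma'\to\Sigma$ on each edge $e$. A left value $a\in\Sigma'$ and a right value $b\in\Sigma$ satisfy $e$ if $\pi_e(a)=b$. We use the following consequence of Arora et al. (1998) and Raz (1998).

*For $\gamma\in(0,1/2)$, a 3SAT formula of size $s$ reduces in time $s^{O(\ln(1/\gamma))}$ to an instance with alphabets of size $\mathrm{poly}(1/\gamma)$. If the formula is satisfiable, some assignment satisfies every edge. Otherwise, every assignment satisfies at most a $\gamma$ fraction of the edges.*

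Cloning the vertices of each side equally often preserves the optimum, so we may assume that each side has $m/2$ vertices. Each vertex then meets a $2/m$ fraction of the edges. Set $\gamma=1/(32D^{10})$ and $T=4D^4$.

**The set system.** A *literal* is a condition $\xi_b=0$ or $\xi_b=1$ on $\xi\in\{0,1\}^\Sigma$. Choose a multiset $\Xi$ of such vectors, closed under complement, with the following property. For any multiset of at most $2T$ literals, the distribution function of the number of satisfied literals under $\Xi$ is within $D^{-2}$ of that under uniform $\xi$.

By Hoeffding's inequality and a union bound, $\mathrm{poly}(D)$ random vectors together with their complements suffice. Exhaustive search finds such a $\Xi$ in time $\exp(\mathrm{poly}(D))$.

Let $U$ be the set of pairs $(e,\xi)$, with $e$ an edge and $\xi\in\Xi$. Repeat $\Xi$ if necessary, so that $R=|U|\ge16mD^2$. For a left vertex $v$ and a right vertex $v'$, define

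$$
S_{v,a}=\{(e,\xi):v\in e,\ \xi_{\pi_e(a)}=0\},\qquad S_{v',b}=\{(e,\xi):v'\in e,\ \xi_b=1\}.
$$

Each set has $R/m$ elements. A satisfying assignment gives a partition of $U$ into $m$ of these sets.

**Claim.** *Suppose that the formula is unsatisfiable. Choose at most $mz$ sets, with repetitions allowed, and let $Z$ count those that contain a uniform point of $U$. For $u\in[1/D,1]$, with the convention $0^0=1$,*

$$
\mathbb E(1-u)^Z\ge(1-u/2)^{2z}-2/D^2. \tag{10}
$$

If $z\ge D^2$, the right side is at most $e^{-D}-2/D^2<0$. Assume $z<D^2$. Call an edge *bad* if an endpoint has more than $T$ chosen sets, or if some pair of chosen values satisfies it.

Edges of the first kind form a fraction at most $2z/T\le1/(2D^2)$. Assigning each vertex a random one of its chosen values satisfies every other bad edge with probability at least $T^{-2}$. Those edges therefore form a fraction at most $T^2\gamma=1/(2D^2)$.

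Let $n_e$ count the chosen sets at the endpoints of $e$. On a good edge, $Z$ counts the satisfied literals among $n_e\le2T$ literals, no two of which are complementary. If coordinate $b$ occurs $n_b$ times, then under uniform $\xi$,

$$
\mathbb E(1-u)^Z=\prod_b\frac{1+(1-u)^{n_b}}2\ge(1-u/2)^{n_e}.
$$

The function $(1-u)^Z$ is monotone in $Z$ and lies in $[0,1]$, so using $\Xi$ changes this expectation by at most $D^{-2}$. The bad edges cost at most another $D^{-2}$. The mean of $n_e$ over all edges is at most $2z$, and Jensen's inequality gives (10).

**The instance.** Take $Y=U^D$, with the coordinates as digits. Set $b_t=m$ for $t<D$, and $b_D=1$. Stage 1 has the single test $Y$. Stage $t\ge2$ has the test $\{y:y_t\in S\}$ for each set $S$ above. Put $L_0=(D-1)\ln m$.

**Satisfiable formulas.** Let $S_1,\dots,S_m$ partition $U$. Place stage 1 at the root. At child $(a,j)$ of a node of stage $t<D$, place the function of stage $t+1$ with test $S_j$ and with the prefix read along the path. Give $y$ the leaf reached by always taking the child $(y_t,j)$ with $y_{t+1}\in S_j$, and finally the child $(y_D,1)$. These leaves are distinct and sound, and each has probability $m^{-(D-1)}$. Hence $L^*\le L_0$.

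**Unsatisfiable formulas.** Fix an ordered tree, and first consider the sound leaves whose paths omit a stage. Put $R_1=R$ and $R_t=R/m$ for $t\ge2$. At a node of stage $t$, a sound path must take one of $R_tb_t$ children. A walk that chooses uniformly among these children reaches $\ell$ with probability $p_\ell/\prod R_t$, where the product runs over the stages on the path. These probabilities sum to at most one. When a stage is omitted, the product is at most $Ke^{-L_0}m/R$. Such leaves therefore contribute at most $e^{-L_0}m/R\le e^{-L_0}/D$ to $V$.

Every other sound leaf has $p_\ell=e^{-L_0}$. Let $Z_t$ count the nodes of stage $t$ that $y$ reaches with positive probability through stages $1,\dots,t$, with all $t$ nodes accepting $y$. This number depends only on $y_1,\dots,y_t$, and $Z_1\le1$.

Given these digits, the counted nodes lead to at most $mZ_t$ tests of stage $t+1$ with the correct prefix. The variable $Z_{t+1}$ counts those that contain the uniform digit $y_{t+1}$. By (10),

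$$
\mathbb E\big[1-(1-u)^{Z_{t+1}}\big]\le\mathbb E\big[1-(1-u')^{Z_t}\big]+2/D^2,\qquad u'=u-u^2/4.
$$

Start from $u_0=1$ and iterate. Since $1/u_{i+1}=1/u_i+1/(4-u_i)$, we have $1+i/4\le1/u_i\le1+i/3$. In particular, all the values used are at least $1/D$. After $D-1$ steps,

$$
\Pr[Z_D>0]\le u_{D-1}+2/D\le6/D.
$$

Thus $V^*\le7e^{-L_0}/D$. For $k\le D$ we have $(k/R)(L_0+\ln D)\le D^2m/R\le1/16$. Lemma 3 gives

$$
L(\mathcal T)\ge L_0+\ln\frac D{7k}-\frac1{16}\ge L_0+\ln\frac D{8k}.
$$

**Size.** We have $R=s^{O(\ln D)}$ and $K=R^D$, so the reduction is polynomial for fixed $D$. For $D=\lceil\ln^Cs\rceil$ it is quasi-polynomial, and $\ln K=O(D\ln D\ln s)\le D^{1+2/C}$ for large $s$. Taking $C\ge2/\delta$ gives $D\ge(\ln K)^{1-\delta}$. Finally, $L_0\le\ln K$ because $m\le R$. ∎

### Proof of Theorem 4

Take a 3SAT formula with $s$ clauses, where $s$ is large. Let $R$ be the least power of two that is at least $s^{2C+2}$, and let $\mathbb F$ be the field with $R$ elements. Split the clauses into $H=\lceil\sqrt{s/\log_2R}\,\rceil$ groups of nearly equal size.

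For each variable, list the groups in which it occurs, and create a *link* between every two consecutive groups in the list. Number the links starting from $1$. There are at most $3s$ of them.

Let $u$ be an assignment to the variables of group $t$ that satisfies its clauses. Define $\chi_u(\xi)=\sum_iu_i\xi^i\in\mathbb F[\xi]$, where the sum runs over the links $i$ that meet group $t$, and $u_i$ is the value of the variable of link $i$. Given one such assignment $u^{(t)}$ for each group, the polynomial $\sum_t\chi_{u^{(t)}}$ is zero if the assignments agree. Otherwise it is nonconstant, of degree at most $3s$.

**The instance.** The labels are the tuples $(a_1,\dots,a_H,\xi,z_1,\dots,z_H)$ over $\mathbb F$ with $\sum_tz_t=0$, so $K=R^{2H}$. The digits are $a_1,\dots,a_H,\xi$, and every $b_t$ equals $1$. Stage $t\le H$ has the tests

$$
\{y:\ z_t=\chi_u(\xi)+\sigma\},
$$

where $u$ satisfies group $t$ and $\sigma\in\mathbb F$. Stage $H+1$ has the single test $Y$. We also include the uniform $R$-ary constant function in $\mathcal G$. Set $M=R$, $D=2H$ and $L_0=(H-1)\ln R$.

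**Satisfiable formulas.** Restrict a satisfying assignment to the groups. Use $H-1$ levels of uniform nodes to choose $\sigma_1,\dots,\sigma_H$ with sum zero. Then use stages $1,\dots,H+1$, with the test $(u^{(t)},\sigma_t)$ at stage $t\le H$ and with the prefix read along the path.

Each label passes all the tests for exactly one choice, namely $\sigma_t=z_t-\chi_{u^{(t)}}(\xi)$. The label is determined by this choice and its digits. This gives a label tree of depth $D$ and loss $L_0$.

**Unsatisfiable formulas.** An ordered tree has depth at most $H+1$. Its leaves of depth at most $H$ and its internal nodes of depth $H$ together number at most $R^H$.

An internal node of depth $H$ lies below one test of each stage $1,\dots,H$. A label that passes these tests satisfies

$$
\sum_t\chi_{u^{(t)}}(\xi)+\sum_t\sigma_t=0.
$$

This equation has at most $3s$ solutions $\xi$. The children of the node are indexed by $\xi$, so it has at most $3s$ sound leaves. Hence $V^*\le3sR^H/K=3sR^{-H}$.

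For large $s$ we have $\sqrt s\le\ln K\le s$. For multiplicity $k\le(\ln K)^C\le s^C$, Lemma 3 gives

$$
L(\mathcal T)\ge L_0+\ln\frac R{3sk}-\frac kR\ln K\ge L_0+(C+1)\ln s-\ln(3e)\ge L_0+C\ln\ln K.
$$

**Size.** Each group has at most $2^{3\lceil s/H\rceil}\le8K^{3/2}$ assignments, so the instance has size $\mathrm{poly}(K)$. Also $M=(\ln K)^{\Theta(1)}$ and $K^D=R^{4H^2}=2^{O(s)}$. An algorithm running in time $K^{o(D)}$ would therefore decide the formula in time $2^{o(s)}$. ∎

### Proof of Theorem 5

The weights $q_y\lambda(\alpha,y)$ form a probability distribution, under which $a(y,\alpha)$ has mean at least $A^*$.

In any tree, the values $a(y,\cdot)$ sum to one over the leaves. At most one leaf therefore has $a(y,\alpha)>1/2$, and it is retained if it is labeled $y$. Since $a\,\mathbb 1[a>1/2]\ge2a-1$ on $[0,1]$, the expected accuracy is at least $2A^*-1$.

For the second bound, fix $y$ and mark the steps with $a(y,\alpha\,(g,j))\le a(y,\alpha)/2$. This is a marking, and an address with $a(y,\alpha)\ge t>0$ has at most $\log_2(1/t)$ marked steps. Let $X$ count the leaves labeled $y$ with $a(y,\alpha)\ge t$. If $\mathbb EX>0$, Lemma 1 gives

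$$
\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mathbb EX}{1+2\log_2(1/t)}.
$$

Integrating over $t\in(0,1]$ shows that the expected accuracy is at least

$$
\sum_{y,\alpha}q_y\lambda(\alpha,y)\,\psi(a(y,\alpha)),\qquad\psi(a)=\int_0^a\frac{dt}{1+2\log_2(1/t)}.
$$

The function $\psi$ is increasing and convex, so this sum is at least $\psi(A^*)$. The mean of $\log_2(1/t)$ on $(0,a]$ is $\log_2(e/a)$, and Jensen's inequality gives $\psi(a)\ge a/(1+2\log_2(e/a))$. ∎
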